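# Goodness-of-Fit Terms With a Distribution-Free Mean for Counting Canonical Coordinates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Model selection criteria for canonical correlation analysis (CCA) offset a goodness-of-fit term by a multiple of its approximate mean. This study asks which functions of the sample canonical correlations have exactly the same mean under every distribution of the local interference. We consider $n$ i.i.d. snapshots, with sample means removed, from two real or complex channels of dimensions $p\ge q$, where $n>p+q$. For independent channels, we construct explicit polynomials whose mean is zero whenever the sample covariance matrices are invertible. For $n\ge4q$, we prove that these polynomials and the constants span all integrable functions with a distribution-free mean. This space has dimension $1+\nu(0)+\dots+\nu(q-1)$, where $\nu$ counts integer partitions. The known identities for expected characteristic polynomials account for $q+1$ of these dimensions. Again for $n\ge4q$, the sum of squared canonical correlations is the only additive term with this property, up to affine changes, and only constants have the property once the channels share a source.

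**INDEX TERMS** Canonical coordinates, canonical correlation analysis, model selection, distribution-free statistics, permutation moments.

## I. INTRODUCTION

Canonical correlation analysis (CCA) describes the linear dependence between two sets of variables [1]. When the sets are the outputs of two separated sensor arrays, the number of non-zero canonical correlations counts the sources that reach both arrays. Interference that reaches only one array does not enter this count.

The count is often estimated by a criterion that combines a goodness-of-fit term with a penalty [2], [3]. Seghouane and Shokouhi [4] proposed to measure fit by the sum of squares of the smallest sample canonical correlations. They derived the penalty from an approximation to the mean of this sum. Their criterion tolerated local interference well in simulations, which they attributed to the simple form of its fit.

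This raises a question. *For which goodness-of-fit terms is the mean, at a given finite sample size, exactly free of the interference distribution?*

Some examples are known for independent channels. Pitman [5] found the mean of a squared correlation coefficient over permutations of the data. Permutation moments of the sum of squared canonical correlations, or Pillai's trace, were computed in [6], [7]. The strongest earlier result that we know comes from the study of expected characteristic polynomials by Marcus, Spielman and Srivastava [8], [9] and by Hall, Puder and Sawin [10]; see also [11]. It implies that every elementary symmetric polynomial of the squared canonical correlations has a distribution-free mean. We know of no earlier attempt to determine all such functions.

The main contribution of this study is to determine them when the number $n$ of snapshots is at least four times the smaller dimension $q$. The known list is incomplete for every $q\ge3$. For two arrays of 16 sensors it spans 17 dimensions, whereas the full space has 685. Under the same condition on $n$, we show that the fit of [4] is essentially the only additive one in this space, and that no non-constant function keeps the property when a common source is present.

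Section II fixes the model and collects the facts that we use. Section III states the results, Section IV illustrates them by exact calculation, and Section V concludes. The proofs are in the appendices.

## II. BACKGROUND

### A. CCA AND CANONICAL COORDINATES

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. The snapshots $x_i\in\mathbb F^p$ and $y_i\in\mathbb F^q$ form the rows of matrices $X$ and $Y$. Throughout,

$$p\ge q\ge1,\qquad N=n-1\ge p+q.$$

We subtract the sample means and assume that both sample covariance matrices are invertible almost surely. The centered columns then span subspaces $\mathcal X$ and $\mathcal Y$, of dimensions $p$ and $q$, of

$$H=\{u\in\mathbb F^n: u_1+\dots+u_n=0\}.$$

Let $P_{\mathcal X}$ and $P_{\mathcal Y}$ be the orthogonal projectors onto them. The squared sample canonical correlations $t_i=\hat k_i^2$, with $t_1\ge\dots\ge t_q$, are the eigenvalues of $P_{\mathcal Y}P_{\mathcal X}$ on $\mathcal Y$. A symmetric function $f(t)$ will also be written $f(\mathcal X,\mathcal Y)$ or $f(X,Y)$. The elementary symmetric polynomials are $e_0=1$ and

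$$e_a=\sum_{i_1<\dots<i_a}t_{i_1}\cdots t_{i_a}=\operatorname{tr}\left(\Lambda^aP_{\mathcal X}\,\Lambda^aP_{\mathcal Y}\right),\tag{1}$$

where $\Lambda^a$ denotes the exterior power.

### B. ESTIMATION OF DIMENSIONALITY UNDER INTERFERENCE

The criterion of [4] is

$$IC(m)=L(m)-c_n(p-m)(q-m),\qquad L(m)=n\sum_{i>m}t_i.\tag{2}$$

AIC and BIC use $-\log(1-t_i)$ in place of $t_i$, and $C_p$ uses $t_i/(1-t_i)$. We consider i.i.d. snapshots from the two-array model

$$x=A_xs+u_x+w_x,\qquad y=A_ys+u_y+w_y.\tag{3}$$

Here $s\in\mathbb F^r$ contains the common sources, $u_x$ and $u_y$ are local interferences, and $w_x$ and $w_y$ are standard white Gaussian noises. These five vectors are independent.

Let $\mathcal M_r$ be the class of models (3) in which $A_x,A_y$ are arbitrary and $s,u_x,u_y$ have arbitrary distributions with finite support. The class $\mathcal M_0$ has no common source. The restriction to finite supports only strengthens the converse results below.

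We call a real symmetric Borel function $f$ on $[0,1]^q$ *integrable* if $E|f|<\infty$ for independent Gaussian channels. Such a function has a finite mean throughout $\mathcal M_r$. Indeed, a shifted standard Gaussian density is bounded by a multiple of the centered density with twice the variance, locally uniformly in the shift.

The symmetric group $S_n$ acts on $H$ by permuting coordinates. Each $\Lambda^aH$ is irreducible under this action [10], so Schur's lemma and (1) give the known identities

$$\frac1{n!}\sum_{\pi\in S_n}e_a(\mathcal X,\pi\mathcal Y)=\binom pa\binom qa\Big/\binom Na.\tag{4}$$

### C. FUNCTIONS OF SUBSPACES

Let $G$ be the orthogonal or unitary group of $H$. Let $\mathcal G_k$ be the set of $k$-dimensional subspaces of $H$, with its uniform distribution.

For a partition $\lambda$ with at most $N/2$ rows, define a complex irreducible representation $V_\lambda$ of $G$ as follows. In the real case it is the traceless tensor representation with diagram $2\lambda$. In the complex case it has highest weight $(\lambda_1,\lambda_2,\dots,-\lambda_2,-\lambda_1)$. We use three standard facts.

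**F1** [12]–[14]. The space $L^2(\mathcal G_k)$ is the orthogonal sum of the $V_\lambda$ with at most $\min(k,N-k)$ rows. They are pairwise inequivalent, and each occurs once.

**F2** [14]. Let the columns of $\lambda$ have lengths $a_0=j\ge a_1\ge\dots\ge a_d$. Then $V_\lambda$ is realized as the span of the orbit of a highest weight vector, which consists of the tensors

$$\omega(Z,Z')=\bigotimes_{i=0}^d(z_1\wedge\dots\wedge z_{a_i})\otimes(z'_1\wedge\dots\wedge z'_{a_i}).\tag{5}$$

Here $Z=(z_1,\dots,z_j)$ and $Z'$ range over the complex $n\times j$ matrices of rank $j$ with zero column sums and $Z^\top Z'=0$. In the real case one also requires $Z'=Z$. In both cases $S_n$ acts by permuting rows.

**F3** [15]. For fixed $\mathcal X$ and uniform $\mathcal Y$, the unordered $t_i$ have density

$$\rho(t)\propto\prod_i t_i^{\beta(p-q+1)/2-1}(1-t_i)^{\beta(N-p-q+1)/2-1}\prod_{i<l}|t_i-t_l|^\beta,$$

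where $\beta=1$ for real data and $\beta=2$ for complex data. This is also their density for independent Gaussian channels.

## III. MAIN RESULTS

Write $(u)_a=u(u-1)\cdots(u-a+1)$, and define

$$B_j=\sum_{a=0}^j(-1)^a\frac{(j)_a\,(n-j)_a}{(p)_a\,(q)_a}\,e_a,\qquad 0\le j\le q.\tag{6}$$

Up to scale, these are the multivariate Jacobi polynomials of [12] indexed by a single column. For example, $B_1=1-Ne_1/(pq)$. We consider the products

$$B_j\,e_{a_1}\cdots e_{a_d}\qquad\text{with}\qquad\sum_{i=1}^d(a_i+1)<j\le q,\tag{7}$$

where $d\ge0$ and $a_1\ge\dots\ge a_d\ge1$.

***Proposition 1:*** *Every polynomial $f$ in (7) satisfies*

$$\sum_{\pi\in S_n}f(\mathcal X,\pi\mathcal Y)=0\qquad\text{for all }\mathcal X\in\mathcal G_p,\ \mathcal Y\in\mathcal G_q.\tag{8}$$

*Hence $Ef=0$ whenever $X$ and $Y$ are independent and the rows of $Y$ are exchangeable.*

Appendix A contains the proof. No moment assumption is involved. The case $d=0$ is equivalent to (4), and the first identity beyond it is $E[B_3e_1]=0$. More generally, $E[B_jB_l]=0$ for $|j-l|\ge2$, so the covariance matrix of $(B_1,\dots,B_q)$ is tridiagonal under all these distributions.

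The next result shows that the list is complete.

***Proposition 2:*** *Let $n\ge4q$. An integrable function has the same mean throughout $\mathcal M_0$ if and only if it equals, almost everywhere, a constant plus a linear combination of the polynomials (7). These polynomials and the constant $1$ are linearly independent, and their number is*

$$D_q=1+\nu(0)+\nu(1)+\dots+\nu(q-1),\tag{9}$$

*where $\nu(k)$ is the number of partitions of $k$ and $\nu(0)=1$.*

Proposition 2 is proved in Appendix B. The answer is the same for real and complex data, and its dimension depends on neither $p$ nor $n$.

Some condition on $n$ is needed. For real data with $p=q=1$ and $n=3$, write $t=\cos^2\theta$. The function $8t^2-8t+1=\cos4\theta$ averages to zero over rotations by multiples of $2\pi/3$, which gives an extra identity.

***Corollary 1:*** *Let $n\ge4q$.*

*(a) An integrable term $\sum_{i=1}^q\psi(t_i)$ has the same mean throughout $\mathcal M_0$ if and only if $\psi$ is affine almost everywhere.*

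*(b) No non-randomized detector based on the sample canonical correlations has the same false alarm probability $\alpha\in(0,1)$ throughout $\mathcal M_0$.*

Appendix C gives the proof. Part (a) singles out the fit in (2) from those of AIC, BIC and $C_p$, and from every other additive choice.

We now turn to $r\ge1$. For jointly Gaussian data with $r$ non-zero canonical correlations, each $B_j$ with $j>r$ has mean zero, whatever the sizes of those correlations. Unknown signal strengths therefore do not by themselves rule out a constant mean. Unknown signal and interference distributions do.

***Proposition 3:*** *Let $n\ge4q$ and $1\le r\le q$. Suppose that an integrable function has the same mean under all members of $\mathcal M_r$ whose cross-covariance matrix has rank exactly $r$. Then it is constant almost everywhere.*

Both Proposition 3 and the Gaussian statement are proved in Appendix D. With common sources one must therefore settle for bounds, and (4) supplies one. Let $K_M$ be the hypergeometric number of marked items in a sample of $q-r$ items drawn from $M$, of which $p$ are marked.

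***Proposition 4:*** *Let $0\le r<q$. Consider all i.i.d. models in which $y=As+v$, where $A$ is $q\times r$ and $v$ is independent of $(x,s)$. For every non-decreasing convex $\varphi$ on $\mathbb R$, the supremum over these models satisfies*

$$E\varphi(K_n)\le\sup E\varphi\big(L(r)/n\big)\le E\varphi(K_{n-1}).\tag{10}$$

The proof is in Appendix E. In particular, the worst-case mean of $L(r)$ over this class lies between $p(q-r)$ and $\frac n{n-1}p(q-r)$. The class contains model (3) with arbitrary distributions, so the upper bound applies there. The lower bound is claimed only for the larger class.

## IV. NUMERICAL RESULTS

The values in this section are exact.

### A. IMPULSIVE INTERFERENCE

Take $n=7$ and $p=q=3$, so that

$$B_2=1-\tfrac{10}9e_1+\tfrac{10}9e_2,\qquad B_3=1-\tfrac43e_1+2e_2-4e_3.$$

Suppose that each sensor records a single impulse, at distinct times within each array. Let the two sets of impulse times be independent and uniform. If they share $h$ times, then $h$ of the $t_i$ equal one. For $h<3$, one more equals $(3-h)^2/16$ and the rest vanish.

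**TABLE 1.** Permutation distribution for two independent impulsive arrays.

| $h$ | Probability | $e_1$ | $e_2$ | $e_3$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|
| 0 | 4/35 | 9/16 | 0 | 0 | 3/8 | 1/4 |
| 1 | 18/35 | 5/4 | 1/4 | 0 | −1/9 | −1/6 |
| 2 | 12/35 | 33/16 | 9/8 | 1/16 | −1/24 | 1/4 |
| 3 | 1/35 | 3 | 3 | 1 | 1 | −1 |

Table 1 gives

$$E[B_3e_1]=0,\qquad E[B_2e_1]=\tfrac1{112},\qquad E[B_3e_2]=-\tfrac3{280}.$$

All three means vanish for independent Gaussian channels. The first product satisfies (7), while the other two have $a_1+1=j$. Thus the strict inequality in (7) cannot be relaxed.

### B. NUMBER OF IDENTITIES

Table 2 compares the known identities with the complete list.

**TABLE 2.** Dimensions of the spaces of functions with a distribution-free mean, for independent channels and $n\ge4q$.

| $q$ | 1 | 2 | 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| Given by (4) | 2 | 3 | 4 | 5 | 6 | 9 | 17 |
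| Full space, $D_q$ | 2 | 3 | 5 | 8 | 13 | 46 | 685 |

## V. CONCLUSION

For independent channels and $n\ge4q$, we found an explicit basis for the functions of the sample canonical correlations whose mean does not depend on the interference distribution. The sum of squares is essentially the only additive function among them, which gives an exact sense in which the fit of [4] is robust. In the same range of $n$, the property is lost for every non-constant function as soon as a source is shared.

Two points are left open. The identities hold for $p+q<n<4q$, but we have not determined when they are complete there. We have also not determined whether (10) is sharp within model (3).

## APPENDIX A
## PROOF OF PROPOSITION 1: THE IDENTITIES

*Proof:* We use the principle, familiar from Grassmannian designs [16], that group averages vanish on a representation with no fixed vector.

**Step 1: $B_j(\mathcal X,\cdot)$ lies in $V_{(1^j)}\subset L^2(\mathcal G_q)$.** Here $(1^j)$ is a single column of length $j$. Let $H_{\mathbb C}$ be the space of zero-sum vectors in $\mathbb C^n$, and let $\mathcal E_a$ consist of the functions

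$$\mathcal Y\mapsto\operatorname{tr}(M\Lambda^aP_{\mathcal Y}),\qquad M\in\operatorname{End}(\Lambda^aH_{\mathbb C}).$$

This is a quotient of the $G$-representation $\operatorname{End}(\Lambda^aH_{\mathbb C})$, and it contains $e_a(\mathcal X,\cdot)$. Every weight of that representation has entries of absolute value at most $2/\beta$, and these absolute values sum to at most $2a$. Hence $\mathcal E_a$ can contain only the $V_{(1^h)}$ with $h\le a$.

By F1 with $k=p$ and Frobenius reciprocity, each $V_{(1^h)}$ with $h\le q$ contains exactly one line fixed by the stabilizer of $\mathcal X$. The linearly independent functions $e_0,\dots,e_j$ therefore span the sum of these lines for $h\le j$. It remains to show that $B_j$ is orthogonal to $e_0,\dots,e_{j-1}$ under the density $\rho$ of F3.

Consider the operator

$$\mathcal Df=\frac2{\beta\rho}\sum_i\partial_i\big(t_i(1-t_i)\rho\,\partial_if\big).$$

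It is symmetric on symmetric polynomials by integration by parts, since $t_i(1-t_i)\rho$ vanishes at $t_i=0$ and $t_i=1$. As $e_a$ is affine in each variable,

$$\mathcal De_a=\sum_i\big[p-q+1-(N-2q+2)t_i\big]\partial_ie_a+2\sum_{i<l}\frac{t_i(1-t_i)\partial_ie_a-t_l(1-t_l)\partial_le_a}{t_i-t_l}.$$

The quotient equals $(1-t_i-t_l)e'_{a-1}-t_it_le'_{a-2}$, where a prime means that $t_i$ and $t_l$ are omitted. Its sum over pairs is

$$\binom{q-a+1}2e_{a-1}-\Big[a(q-a)+\binom a2\Big]e_a.$$

Therefore

$$\mathcal De_a=(p-a+1)(q-a+1)e_{a-1}-a(n-a)e_a.$$

Since $(j-a)(n-j-a)+a(n-a)=j(n-j)$, substitution in (6) gives $\mathcal DB_j=-j(n-j)B_j$. These eigenvalues are distinct for $0\le j\le q<n/2$, so the $B_j$ are orthogonal. The coefficient of $e_j$ in $B_j$ is non-zero, so $B_0,\dots,B_{j-1}$ have the same span as $e_0,\dots,e_{j-1}$. This completes the step.

**Step 2: Under (7), the following representation has no non-zero $S_n$-fixed vector:**

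$$\mathcal T=V_{(1^j)}\otimes\bigotimes_{i=1}^d\left(\Lambda^{a_i}H_{\mathbb C}\otimes\Lambda^{a_i}H_{\mathbb C}\right).$$

By F2, $\mathcal T$ is spanned by products of $2+2d$ alternating tensors. The first two factors are $z_1\wedge\dots\wedge z_j$ and $z_1'\wedge\dots\wedge z_j'$. Call these two factors and their index slots *long*, and call the others *short*.

A set partition of the slots defines a linear functional, which sums the entries of a tensor over all index assignments that are constant on each block. These functionals span the $S_n$-invariant ones. Indeed, the orbit of an assignment is determined by its pattern of equalities, and orbit sums follow by Möbius inversion.

Such a functional vanishes on $\mathcal T$ in each of the following cases.

1. A block contains two slots of one factor. This follows from alternation.
2. A block consists of one long slot. This follows from the zero column sums.
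3. A block consists of one slot from each long factor. This follows from $Z^\top Z'=0$.
4. Two blocks each consist of one slot from each long factor and one slot from the same short factor. Exchanging their summation indices changes the sign of three factors, so the sum equals its negative.

Suppose that none of these cases occurs. Then each block has at least as many short slots as long slots, unless it has two long slots and one short slot. By case 4, there are at most $2d$ such exceptional blocks. Counting slots gives

$$2j\le2\sum_i a_i+2d,$$

which contradicts (7). Every invariant functional thus vanishes on $\mathcal T$, and the step is proved.

**Step 3.** Multiplication of functions gives an $S_n$-equivariant map from $\mathcal T$ to the continuous functions on $\mathcal G_q$. By Step 1, its image contains $f(\mathcal X,\cdot)$. By Step 2, averaging over $S_n$ annihilates this image, which proves (8).

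Under the stated independence and exchangeability, $(X,\pi Y)$ has the law of $(X,Y)$ for every $\pi$. Since $f$ is bounded, $Ef=0$. ■

## APPENDIX B
## PROOF OF PROPOSITION 2: COMPLETENESS OF THE LIST

We first show that the slot count in Appendix A is the only obstruction to a fixed vector. The use of a sum of squares in Case 1 below follows an idea in [17].

***Lemma 1:*** *Let $\lambda$ have columns of lengths $j\ge a_1\ge\dots\ge a_d$, where $\sum_i(a_i+1)\ge j\ge1$. If $n\ge4j$, then $V_\lambda$ contains a non-zero $S_n$-fixed vector.*

*Proof:* For an ordered list $C$ of $a$ row indices, let $[C]$ be the minor of $Z$ on those rows and the first $a$ columns. It is an entry of $z_1\wedge\dots\wedge z_a$.

For each $i$, we will choose lists $C_i$ and $C_i'$, each of $a_i$ distinct elements of $\{1,\dots,j\}$. Put

$$F(Z)=\sum_{\iota:\{1,\dots,j\}\to\{1,\dots,n\}}[\iota(1),\dots,\iota(j)]^2\prod_{i=1}^d[\iota C_i]\,[\iota C_i'].$$

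This is the value at $\omega(Z,Z)$ of an $S_n$-invariant linear functional. If $F(Z)\ne0$ for a pair $(Z,Z)$ allowed in F2, then the $S_n$-average of $\omega(Z,Z)$ is the required vector.

Let $\theta_1,\dots,\theta_4$ be the roots of $\theta^4=\theta+1$, and let $\mu_k=\sum_h\theta_h^k$. Then

$$(\mu_0,\mu_1,\mu_2,\mu_3)=(4,0,0,3),\qquad\mu_k=\mu_{k-3}+\mu_{k-4}.$$

Hence $\mu_k>0$ for all $k\ge3$ other than $k=5$.

Take distinct real numbers $\tau_1,\dots,\tau_j$. Let $Z$ have the $4j$ rows

$$\theta_h\,(1,\tau_b,\dots,\tau_b^{j-1}),\qquad1\le h\le4,\quad1\le b\le j,$$

followed by zero rows. It has rank $j$. Since $\mu_1=\mu_2=0$, its column sums vanish and $Z^\top Z=0$. Thus $(Z,Z)$ is allowed for both fields.

Let $\delta_b$ be two plus the number of the $2d$ lists that contain $b$. The first minor in $F$ vanishes unless $\iota$ uses each $\tau_b$ exactly once. Summing over the roots $\theta_h$ gives

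$$F(Z)=\Big(\prod_{b=1}^j\mu_{\delta_b}\Big)\Delta(\tau)^2\,Q(\tau),\qquad Q(\tau)=\sum_{\sigma\in S_j}\prod_{i=1}^d\Delta(\tau_{\sigma C_i})\Delta(\tau_{\sigma C_i'}),\tag{11}$$

where $\Delta$ is the Vandermonde determinant.

*Case 1: $\sum_i a_i\ge j$.* Choose $C_i=C_i'$ so that the lists cover $\{1,\dots,j\}$. Every $\delta_b$ is even and at least four, and every term of $Q$ is positive. Hence $F(Z)>0$.

*Case 2: $1\le j-\sum_i a_i\le d$.* Split $\{1,\dots,j\}$ into $d$ disjoint sets, the $i$th of size $a_i$ or $a_i+1$. For a set of size $a_i$, let $C_i=C_i'$ list it. For a set of size $a_i+1$, let $C_i$ and $C_i'$ cover it and differ only in their first entries. Every $\delta_b$ is now three or four. It suffices to show that $Q$ is not the zero polynomial.

Expand $\prod_i\Delta(\tau_{C_i})$ and $\prod_i\Delta(\tau_{C_i'})$ into terms $\pm\tau^\gamma$ and $\pm\tau^{\gamma'}$. All these exponent vectors have the same Euclidean norm $R$. Therefore $\|\gamma+\gamma'\|=2R$ exactly when $\gamma=\gamma'$.

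If $\gamma=\gamma'$, then the first entries in which two lists differ both carry exponent zero. The two terms then come from the same permutation in each pair of determinants, so their product has sign $+1$. Such pairs of terms exist, for example those given by the identity permutations.

Permuting the variables preserves the norm of an exponent vector. Hence the monomials of $Q$ with exponent norm $2R$ receive only positive contributions, and at least one occurs. Thus $Q$ is non-zero, and a generic real $\tau$ gives $F(Z)\ne0$. ■

*Proof of Proposition 2:* The polynomials (7) have mean zero by Proposition 1. Their top-degree parts are non-zero multiples of the monomials $e_je_{a_1}\cdots e_{a_d}$. These monomials are distinct, and $e_1,\dots,e_q$ are algebraically independent. This proves linear independence.

For fixed $j$, adding parts equal to one to $(a_1+1,\dots,a_d+1)$ gives a bijection with the partitions of $j-1$. This proves the count (9). It remains to show that the space of functions with constant mean has dimension at most $D_q$.

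Let $Ef=\kappa$ throughout $\mathcal M_0$. We use the polarization argument of Halmos [18]. Fix matrices $U$ and $U'$ of sizes $n\times p$ and $n\times q$. Let $u_x$ select the $i$th row of $U$ with probability $\alpha_i$, and let $u_y$ select the $i$th row of $U'$ with probability $\alpha_i'$. Then

$$Ef-\kappa\Big(\sum_i\alpha_i\Big)^n\Big(\sum_i\alpha_i'\Big)^n$$

is a polynomial, homogeneous of degree $n$ in each of $\alpha$ and $\alpha'$. It vanishes on the product of the two simplices, and hence identically.

Let $W$ and $W'$ be the Gaussian noise matrices. Their laws are invariant under row permutations, and $f$ is invariant under a common row permutation. Taking the coefficient of $\prod_i\alpha_i\alpha_i'$ therefore gives

$$E\bar f(U+W,U'+W')=\kappa,\qquad\bar f(X,Y)=\frac1{n!}\sum_\pi f(X,\pi Y).\tag{12}$$

This holds for all $U$ and $U'$. The Gaussian location family is complete, so $\bar f=\kappa$ almost everywhere.

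Define $T_f:L^2(\mathcal G_q)\to L^2(\mathcal G_p)$ by

$$(T_f\phi)(\mathcal X)=\int f(\mathcal X,\mathcal Y)\phi(\mathcal Y)\,d\mathcal Y.$$

The integral of $|f|$ over either argument is the same finite constant, so $T_f$ is bounded. It commutes with $G$ and determines $f$ almost everywhere. By F1 and Schur's lemma, its restriction to each $V_\lambda$ is determined by one scalar.

Suppose that $\lambda$ is covered by Lemma 1, and let $\phi\in V_\lambda$ be a non-zero fixed vector. Then

$$T_f\phi=T_{\bar f}\phi=\kappa\int\phi=0.$$

By irreducibility, $T_f$ vanishes on $V_\lambda$. Since $n\ge4q$, the only scalars left belong to the empty partition and to the partitions whose columns satisfy (7). There are $D_q$ of them. ■

## APPENDIX C
## PROOF OF COROLLARY 1: ADDITIVE TERMS AND DETECTORS

*Proof:* (a) Affine $\psi$ has the property by (4). Conversely, Proposition 2 and Fubini's theorem show that $\psi$ agrees almost everywhere with a polynomial.

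Suppose that its degree is $k\ge2$. The top-degree part of $\sum_i\psi(t_i)$ is a non-zero multiple of $\sum_it_i^k$, which does not vanish at $(1,0,\dots,0)$. By Proposition 2, this part is also a combination of monomials $e_je_{a_1}\cdots e_{a_d}$ of degree $k$ that satisfy (7). Each has $j\ge2$ and vanishes at that point, a contradiction.

(b) By Proposition 2, the indicator of the detection region would agree almost everywhere with a polynomial. Such a polynomial takes only the values zero and one on $[0,1]^q$, so it is constant. ■

## APPENDIX D
## PROOF OF PROPOSITION 3: COMMON SOURCES

*Proof:* Let $\kappa$ be the common mean. Every member of $\mathcal M_1$ is a limit of members of $\mathcal M_r$ with rank exactly $r$. To see this, absorb the source into the interference if it is constant, append independent binary sources, and perturb $A_x$ and $A_y$ to full column rank. The mean is continuous in $A_x$ and $A_y$ by dominated convergence.

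Thus $Ef=\kappa$ on $\mathcal M_1\supset\mathcal M_0$. All these models have densities, so by Proposition 2 we may take $f$ to be a polynomial. It is then continuous on $\mathcal G_p\times\mathcal G_q$.

Let a scalar source with values $1,\dots,n$ enter the first sensor of each array. Put $\xi=(1,\dots,n)^\top$, and let $\Xi$ and $\Xi'$ be the matrices $[\xi,0,\dots,0]$ with $p$ and $q$ columns. Repeat the argument for (12), now also extracting the product of the source probabilities. A common row permutation puts the source values in order, and completeness gives

$$\frac1{(n!)^2}\sum_{\sigma,\pi\in S_n}f(\Xi+\sigma U,\ \Xi'+\pi U')=\kappa\tag{13}$$

for almost all $U,U'$. By continuity, (13) holds whenever all its matrices have full column rank after centering.

Take generic matrices $X_0$ and $Y_0$ with $p-1$ and $q-1$ columns, and put

$$U=[-\xi+\epsilon v,\ X_0],\qquad U'=[-\xi+\epsilon v',\ Y_0].$$

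Here $v$ and $v'$ are any vectors for which $[v,X_0]$ and $[v',Y_0]$ have full rank after centering. Then

$$\Xi+\sigma U=[\xi-\sigma\xi+\epsilon\sigma v,\ \sigma X_0].$$

If $\sigma$ is the identity, this has the same span as $[v,X_0]$ for every $\epsilon\ne0$. Otherwise, $\xi-\sigma\xi$ is a non-zero element of $H$. For generic $X_0$, the centered matrix then has a full-rank limit as $\epsilon\to0$, and this limit does not depend on $v$. The same statements hold for the second array.

Letting $\epsilon\to0$ in (13) shows that $f([v,X_0],[v',Y_0])$ is a function of $v$ plus a function of $v'$. Consequently,

$$f(\mathcal X_1,\mathcal Y_1)-f(\mathcal X_2,\mathcal Y_1)-f(\mathcal X_1,\mathcal Y_2)+f(\mathcal X_2,\mathcal Y_2)=0\tag{14}$$

whenever $\dim(\mathcal X_1\cap\mathcal X_2)\ge p-1$ and $\dim(\mathcal Y_1\cap\mathcal Y_2)\ge q-1$. Continuity removes the genericity assumption.

Any two subspaces of equal dimension can be joined by exchanging one basis vector at a time. By telescoping, (14) therefore holds for all subspaces. Integrating it over uniform $\mathcal X_2$ and $\mathcal Y_2$ gives $f(\mathcal X_1,\mathcal Y_1)=\kappa$. ■

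For the Gaussian statement in Section III, pass to population canonical coordinates, and condition on $X$ and the first $r$ columns of $Y$. The remaining columns are white Gaussian. The conditional law of $\mathcal Y$ is therefore invariant under the subgroup of $G$ that fixes the first $r$ centered columns.

In the branching rules for orthogonal and unitary groups [14], lowering the dimension by one removes at most one row of the diagram, or one positive entry of the highest weight. Hence $V_{(1^j)}$ has no non-zero vector fixed by this subgroup when $j>r$. Step 1 of Appendix A then gives $EB_j=0$.

## APPENDIX E
## PROOF OF PROPOSITION 4: THE HYPERGEOMETRIC BOUND

*Proof:* Choose a $(q-r)\times q$ matrix $R$ of full rank with $RA=0$. The snapshots $Ry_i=Rv_i$ determine a subspace $\mathcal Y_0\subset\mathcal Y$ of dimension $q-r$. It is independent of $\mathcal X$, and its law is permutation invariant.

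Let $t_i^0$ be the squared canonical correlations of $(\mathcal X,\mathcal Y_0)$. The minimum principle for sums of eigenvalues gives

$$L(r)/n\le\operatorname{tr}(P_{\mathcal X}P_{\mathcal Y_0})=\sum_it_i^0.$$

Given the data, let $K$ be a sum of independent Bernoulli variables with parameters $t_i^0$. By (4),

$$E\binom Ka=Ee_a(t^0)=\binom pa\binom{q-r}a\Big/\binom Na,\qquad0\le a\le q-r.$$

These are the binomial moments of $K_{n-1}$, so $K$ has that distribution. Since the conditional mean of $K$ is $\sum_it_i^0$, Jensen's inequality proves the upper bound.

For the lower bound, take

$$x=e^{M\zeta}g,\qquad y=(s,\ e^{M'\zeta'}g'),$$

where $s$ consists of the first $r$ entries of $x$. Here $g\in\mathbb F^p$ and $g'\in\mathbb F^{q-r}$ are standard Gaussian, $\zeta$ and $\zeta'$ are uniform on $[0,1]$, and all four are independent. This model belongs to the stated class.

Let $I$ index the $p$ largest $\zeta_i$, and let $J$ index the $q-r$ largest $\zeta_i'$. Let $I'$ index the $r$ largest $\zeta_i$ with $i\notin J$. Since $|I\setminus J|\ge r$, we have $I'\subset I$.

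Let $M'\to\infty$ and then $M\to\infty$. Almost surely, one maximal minor of each data matrix dominates all the others. The column spaces of $X$ and $Y$ therefore converge to the coordinate subspaces indexed by $I$ and $J\cup I'$. Centering is injective on both limits because $p,q<n$.

The centered limits share at least $r+|I\cap J|$ dimensions, so the limit of $L(r)/n$ is at least $|I\cap J|$. The sets $I$ and $J$ are independent and uniform, so $|I\cap J|$ has the law of $K_n$. Bounded convergence completes the proof. ■
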